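# Provable learning of ferromagnetic neural-network quantum states in a field, at any depth and temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known efficient algorithms for learning Boltzmann-machine quantum states need bounded degree and bounded weights. We remove these restrictions for ferromagnetic networks whose $n$ visible units carry a field of at least $h>0$. The graph, the depth, the coupling strengths and the number of hidden units are arbitrary. For fixed $h$, such a state can be learned to trace distance $\epsilon$ from $\mathrm{poly}(n/\epsilon)$ copies measured in the Pauli-$X$ basis. The algorithm runs in quasipolynomial time and outputs a circuit of polynomial size. When $h$ exceeds an absolute constant, adaptive single-qubit measurements reduce the time to $\mathrm{poly}(n/\epsilon)$. Both results rest on a sparsity theorem for conditional probabilities, which we derive from Burkholder's martingale inequality. We also learn, including its phases, every state whose amplitude polynomial has no zero in a polydisc of fixed radius $r>1$. This takes $n^{O(\log(n/\epsilon))}$ copies and time, which is optimal up to the constant in the exponent for small constant $\epsilon$.

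---

**Introduction.** Carleo and Troyer proposed to write the amplitudes of a many-body state as the partition function of a restricted Boltzmann machine (RBM) [1]. Deep Boltzmann machines are more expressive [2], and they represent imaginary-time evolution, and hence ground states, by explicit constructions [3]. It is much less clear when such states can be learned from measurements with a guarantee.

Zhao, Guo, Luo and Rebentrost [4] gave a guarantee for states close to ferromagnetic or locally consistent RBM states. Building on the greedy algorithms of Refs. [5, 6], they find the two-hop neighborhood of each qubit and then fit the magnitudes of the amplitudes. They need one hidden layer, a small two-hop degree, and upper and lower bounds on the weights. They leave the phases open. Other algorithms for RBM distributions assume bounded $\ell_1$ norms [7] or few relevant hidden units [8]. Bresler, Koehler and Moitra allow general hidden graphs with bounded Markov blankets, and ask about deep ferromagnetic networks [5]. In such a network, one connected hidden component can make all visible units neighbors, so there is no small neighborhood to find.

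A separate line of work starts from the Lee–Yang theorem [9]. Using Barvinok's interpolation method [10], Wong, Bravyi, Gosset and Liu showed that every state whose amplitude polynomial is zero-free beyond the unit polydisc has a preparation circuit of quasipolynomial size [11]. Wei obtains polynomial-time amplitude queries for a class of such ground states when the Hamiltonian is given [12]. These results assume a description of the state.

In this work, we learn ferromagnetic network states of arbitrary size and architecture from copies, assuming only a positive field on the visible units. We know of no earlier subexponential-time learner for this class. We measure in the basis conjugate to the one in which the network is written. In that basis, every conditional probability is close to a function of a few parities. Their number depends on the accuracy and the field, but not on $n$ or on the network. This property replaces the bounded neighborhood.

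**Main definitions.** We identify $|0\rangle,|1\rangle$ with the spins $+1,-1$. For $S\subseteq[n]$, let $\psi_S$ be the amplitude of the configuration that equals $-1$ exactly on $S$. The *amplitude polynomial* of $|\psi\rangle$ is
$$f(z)=\sum_{S\subseteq[n]}\psi_S\,z^S,\qquad z^S=\prod_{i\in S}z_i .$$

**Definition 1 (Lee–Yang states).** For $r>1$, $\mathrm{LY}(r)$ is the class of states with $f(z)\ne0$ whenever all $|z_i|\le r$.

**Definition 2 (Ferromagnetic network states).** Take a finite set $V\supseteq[n]$, couplings $J_{ab}\ge0$ and fields $h_a\ge0$. The associated state has amplitudes
$$\psi(x)\propto\sum_{\sigma\in\{\pm1\}^V:\ \sigma_{[n]}=x}\exp\Big(\sum_{a<b}J_{ab}\sigma_a\sigma_b+\sum_a h_a\sigma_a\Big).$$
Let $\mathcal F$ be the closure of the set of these states, and let $\mathcal F(r)=\mathcal F\cap\mathrm{LY}(r)$.

If every visible field is at least $h>0$, the state lies in $\mathcal F(r)$ for all $1<r<e^{2h}$ (Proposition 1). The hidden fields may vanish.

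Definition 2 uses the amplitude convention of Refs. [1–3], whereas Ref. [4] takes the square root of an RBM distribution. With one hidden layer, our states are square-root states in which each hidden unit is duplicated. We make no claim about other square-root states.

Measuring every qubit in the $X$ basis gives $z\in\{\pm1\}^n$ with amplitude $2^{-n/2}f(z)$. We write $p$ for the outcome distribution, and
$$\omega_i(z_{<i})=\frac{p(z_i=+1\mid z_{<i})}{p(z_i=-1\mid z_{<i})}$$
for its conditional odds. The radius $r$ is fixed and known, and all algorithms succeed with probability at least $0.99$.

**Results.** *Sparse structure*—The first theorem is the source of all our polynomial bounds.

**Theorem 1 (Sparse conditionals).** *Let $|\psi\rangle\in\mathcal F(r)$ and $\delta\in(0,1/2)$. For each $i$ there is a polynomial $P(z_{<i})$ with $\mathbb E_p(P-\omega_i)^2\le\delta^2$. Its degree is $O_r(\log(1/\delta))$. Its number of monomials and the $\ell_1$ norm of its coefficients are $\delta^{-O_r(1)}$.*

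The proof is in Section C of the Supplementary Material. Zero-freeness gives the degree bound, and the work lies in counting monomials. We write each amplitude ratio as the resolvent of a martingale transform. Burkholder's inequality [13] does not depend on the length of the martingale, which is why the size of the network drops out. A moment bound for Wick polynomials then lets us discard small coefficients under the correlated distribution $p$.

*Quantum state learning*—States in $\mathcal F(r)$ have positive $X$-basis amplitudes [11], so the conditionals determine the whole state.

**Theorem 2 (Learning in any positive field).** *For every $r>1$, a state in $\mathcal F(r)$ can be learned to trace distance $\epsilon$ from $(n/\epsilon)^{O_r(1)}$ copies, each measured in the $X$ basis, in time $n^{O_r(\log(n/\epsilon))}$. The output is a preparation circuit with $(n/\epsilon)^{O_r(1)}$ gates.*

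*The same holds if each qubit of each copy is first depolarized with a known probability of at most $\lambda<1$. The exponents then also depend on $\lambda$, and the circuit prepares the noiseless state.*

The proof is in Section D. In particular, a ferromagnetic network in a fixed positive field can be compressed to polynomial size, even if it has exponentially many hidden units.

*Structure learning in polynomial time*—The only slow step in Theorem 2 is the search for the monomials. We find them quickly when the field is large. The required field is an absolute constant, so the couplings can still be arbitrarily stronger than the field.

**Theorem 3 (Polynomial time).** *There is an absolute constant $r_0$ such that a state in $\mathcal F(r_0)$ can be learned to trace distance $\epsilon$, as a preparation circuit, with $(n/\epsilon)^{O(1)}$ copies and time. Each copy is measured in a product Pauli basis chosen from the outcomes on earlier copies.*

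The proof is in Section E. We leave a few qubits unmeasured, as in Ref. [14], and divide their conditional state by our current estimate. The Fourier spectrum of the quotient drives a tree search in the spirit of Refs. [15, 16], which improves the estimate. A related bootstrapping strategy was used to learn Hamiltonians from time evolution [17].

*Complex amplitudes*—Zero-freeness alone gives learnability, but at a strictly higher cost.

**Theorem 4 (Lee–Yang states).** *Fix $r>1$.*

*(i) A state in $\mathrm{LY}(r)$ can be learned to trace distance $\epsilon$ with $n^{O_r(\log(n/\epsilon))}$ copies and time, using $2n+1$ fixed product Pauli bases.*

*(ii) Learning $\mathrm{LY}(r)$ to trace distance $1/6$ requires $n^{\Omega_r(\log n)}$ copies, even with collective measurements.*

The proof is in Section D. By part (ii), Theorems 2 and 3 cannot follow from zero-freeness alone.

*Ground states and coherent bit-flips*—Proposition 1 gives two further applications of Theorem 2. The first is the ground state of a ferromagnetic transverse-field Ising model on any unknown graph, provided that each longitudinal field is at least a fixed multiple of the transverse field. The second is the coherent bit-flip model of Ref. [4]. That paper learns the magnitudes of the flipped state for rates $\varrho=O(\epsilon^2/n^3)$. Starting from a state in $\mathcal F(r)$, we learn the flipped state for unknown rates up to any constant $\varrho<1/2$.

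**Conclusion.** In a fixed positive field, the number of copies needed to learn a ferromagnetic network state is polynomial, whatever the architecture and temperature. Our algorithms learn the state and do not recover the hidden network. The exponents, especially in Theorem 3, are large and not optimized. We have not proved polynomial running time for $1<r<r_0$, and we do not treat zero field.

---

# Supplementary Material

Section A collects facts about zero-free polynomials. Section B proves bounds for the measurement distribution. Section C proves the sparsity theorem. Section D treats state learning by regression, and Section E gives the polynomial-time algorithm.

## A. Preliminaries

### 1. Notation

We assume $n\ge2$ and $\epsilon<1/2$. The constants $C,c>0$ depend only on $r$ and may change between occurrences. For a function $G$ on $\{\pm1\}^n$, let $\|G\|_q=(\mathbb E_p|G|^q)^{1/q}$. We write $G=\sum_S\hat G(S)z^S$ and $\|\hat G\|_1=\sum_S|\hat G(S)|$. Define
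$$\partial_iG=\tfrac12\big(G|_{z_i=1}-G|_{z_i=-1}\big),\qquad \partial_S=\prod_{i\in S}\partial_i,\qquad N_q(G)=\Big(\sum_{S\subseteq[n]}\|\partial_SG\|_q^q\Big)^{1/q}.$$
The derivative $\partial_S(z_jG)$ equals $z_j\partial_SG$ if $j\notin S$, and $\partial_{S\setminus j}G-z_j\partial_SG$ if $j\in S$. Hence
$$N_q(z_jG)\le2N_q(G).\tag{1}$$
For real $G$, let $\|G\|_\times=\sup_{H\ne0}N_{3/2}(GH)/N_{3/2}(H)$, over real $H$. This norm is submultiplicative, and $N_{3/2}(G)\le\|G\|_\times$ because $N_{3/2}(1)=1$.

Empirical averages are controlled by Hoeffding's inequality and a union bound, with fresh copies at each adaptive step. We also use Maurey's *sparsification*. If $\|\hat P\|_1\le W$, sample $O(nW^2/\eta^2)$ signed monomials with probabilities proportional to $|\hat P(S)|$, and multiply their average by $\|\hat P\|_1$. With high probability, the result is within $\eta$ of $P$ on the whole cube. Its degree and $\ell_1$ norm are no larger.

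### 2. Quoted results

**Lee–Yang theorem [9].** If all $J_{ab}\ge0$, then $\sum_\sigma e^{\sum J_{ab}\sigma_a\sigma_b}\prod_{a:\sigma_a=-1}u_a\ne0$ whenever all $|u_a|<1$.

**Hurwitz's theorem.** A locally uniform limit of zero-free holomorphic functions on an open polydisc is zero-free or identically zero.

**Burkholder's inequality [13].** Let $\mathbb E_0=\mathbb E,\mathbb E_1,\dots$ be the conditional expectations of a filtration on a finite probability space. A *martingale transform* is an operator $\mathsf T=\sum_j s_j(\mathbb E_{j+1}-\mathbb E_j)$, where $s_j\in\{\pm1\}$ is measurable at time $j$. Every martingale transform has norm at most $2$ on real $L^{3/2}$.

### 3. Zero-free polynomials

The first lemma is the Asano contraction [18, 11].

**Lemma 1.** *Let $g=g_{00}+g_{10}z_1+g_{01}z_2+g_{11}z_1z_2$ be multi-affine and zero-free on a closed polydisc whose first two radii satisfy $r_1r_2\ge1$. Then $g_{00}+g_{11}$ is zero-free in the remaining variables.*

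*Proof.* Fix the remaining variables. The polynomial $s\mapsto g(r_1s,r_2s)$ has no root with $|s|\le1$. Hence $|g_{11}|r_1r_2<|g_{00}|$. ∎

Let $\beta=(r+1)/(r-1)$, and define the *amplitude ratio* $U_v=f|_{z_v=1}\big/f|_{z_v=-1}$.

**Lemma 2.** *Let $|\psi\rangle\in\mathrm{LY}(r)$.*

*(i) On the polydisc of radius $r$, both $U_v$ and $1/U_v$ are holomorphic, with modulus at most $\beta$ and real part at least $1/\beta$. In particular, under any conditioning on other coordinates, each value of $z_v$ has probability at least $1/(1+\beta^2)$.*

*(ii) The function $\omega_i$ is a product of two amplitude ratios of a $2i$-qubit state in $\mathrm{LY}(r)$, with each variable replaced by $\pm1$ or by a coordinate of $z_{<i}$. If $|\psi\rangle\in\mathcal F$, that state is also in $\mathcal F$.*

*Proof.* (i) Write $f=f_0+z_vf_1$. Zero-freeness gives $|R|<1/r$ for $R=f_1/f_0$, and $U_v=(1+R)/(1-R)$. The odds of $z_v$ given all other coordinates are $|U_v|^2$.

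(ii) Let $\bar f$ have the conjugate coefficients. In $f(z)\bar f(z')$, apply Lemma 1 to each pair $(z_j,z_j')$ with $j>i$. The result $g(z_{\le i};z'_{\le i})$ is zero-free at radius $r$, and Parseval's identity gives $p(z_{\le i})=2^{-i}g(z_{\le i};z_{\le i})$. With $w=z_{<i}$,
$$\omega_i=\frac{g(w,+;w,+)}{g(w,-;w,+)}\cdot\frac{g(w,-;w,+)}{g(w,-;w,-)}.$$
For a network state, $g$ is proportional to the amplitude polynomial of two copies of the network glued along the spins $j>i$, which become hidden. This passes to limits. ∎

**Proposition 1.**

*(a) A network state with all visible fields at least $h>0$ is in $\mathcal F(r)$ for $1<r<e^{2h}$.*

*(b) Let $H=-\sum J_{ij}Z_iZ_j-\sum h_iZ_i-\sum\Gamma_iX_i$, with $J_{ij}\ge0$, $\Gamma_i>0$ and $h_i\ge\kappa\Gamma_i$ for some $\kappa>0$. Its ground state is in $\mathcal F(r)$ for $1<r<\kappa+\sqrt{1+\kappa^2}$.*

*(c) Let $|\psi\rangle\in\mathcal F(r)$, $\varrho_i\le\varrho<1/2$ and $k=\sqrt{\varrho/(1-\varrho)}$. After normalization, $\bigotimes_i(\sqrt{1-\varrho_i}\,I+\sqrt{\varrho_i}X)|\psi\rangle$ is in $\mathcal F(r')$, where $r'=(r+k)/(1+kr)>1$.*

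*Proof.* For (a), put $u_i=e^{-2h_i}z_i$ on visible units and $u_a=e^{-2h_a}$ on hidden units. Vanishing hidden fields are handled by Hurwitz's theorem.

For (b) and (c), note that $e^{sZ_iZ_j}$, $e^{sZ_i}$ and $e^{sX_i}$ with $s\ge0$ preserve $\mathcal F$ up to normalization. The first two add a coupling or a field. The third makes spin $i$ hidden and couples a new visible spin to it ferromagnetically. Moreover, a one-qubit operator $O$ maps $f(z)$ to
$$(O_{00}+O_{10}z)\,f(\phi(z)),\qquad \phi(z)=\frac{O_{01}+O_{11}z}{O_{00}+O_{10}z}.$$

In (c), each factor is proportional to some $e^{sX}$ with $s\ge0$. Here $\phi(z)=(k_i+z)/(1+k_iz)$ with $k_i\le k$, and this maps the disc of radius $r'$ into the disc of radius $r$.

In (b), the ground state is the normalized limit of $e^{-tH}|0^n\rangle$, by the Perron–Frobenius theorem. By Trotter's formula it lies in $\mathcal F$. Let $R=\kappa+\sqrt{1+\kappa^2}$. By Hurwitz's theorem, it suffices to check that two kinds of factors preserve zero-freeness on the open polydisc of radius $R$.

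- For $e^{s(\Gamma X+hZ)}$, the map $\phi$ is the time-$s$ flow of $\dot z=\Gamma(1-z^2)-2hz$. On $|z|=R$ we have $\operatorname{Re}(\bar z\dot z)\le R[\Gamma(R^2-1)-2hR]\le0$, so the disc is invariant.
- The operator $e^{sZZ}$ has polynomial proportional to $1+e^{-2s}(aa'+bb')+aa'bb'$, which is nonzero when $|aa'|,|bb'|<1$. Contract $a',b'$ with $f$ by Lemma 1. ∎

## B. Bounds for the measurement distribution

In this section $|\psi\rangle\in\mathrm{LY}(r)$ and $\Lambda(t)=\log\mathbb E_pe^{t\cdot z}$. Lemmas 3 and 4 follow the spectral independence method [19, 20].

**Lemma 3.** *There are $t_0,K>0$, depending only on $r$, such that $\Lambda$ is holomorphic near $\{\|t\|_\infty\le t_0\}$. On this set, $\|\nabla\Lambda\|_\infty\le K$ and $\|\nabla^2\Lambda\|_{\rm op}\le K$.*

*Proof.* We have $\mathbb E_pe^{t\cdot z}=\langle\psi|\bigotimes_ie^{t_iX}|\psi\rangle$. The operator $e^{t_iX}$ has polynomial $(1+ab)\cosh t_i+(a+b)\sinh t_i$. For small $t_0$, it is nonzero when $|a|,|b|\le1/r$ and $|t_i|\le3t_0$. By Lemma 1, the expectation is nonzero for $\|t\|_\infty\le3t_0$.

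Let $\|t\|_\infty\le2t_0$ and $m_i=(\nabla\Lambda(t))_i$. Shifting $t_i$ by $s$ multiplies the expectation by $\cosh s+m_i\sinh s$. This factor is nonzero for $|s|\le t_0$, which forces $|m_i|\le C$.

Now apply Cauchy's estimate to $m_i$ along directions with unimodular entries. For $\|t\|_\infty\le t_0$, every row of $\nabla^2\Lambda$ has $\ell_1$ norm at most $C/t_0$. The matrix is symmetric, so the same bound holds for its operator norm. ∎

**Lemma 4.** *For real $G$, $\operatorname{Var}_pG\le n^{C}\sum_i\|\partial_iG\|_2^2$. The same holds after conditioning on any coordinates. Hence Glauber dynamics on the free coordinates comes within total variation $\eta$ of equilibrium in $n^{C}\log(1/\eta)$ steps, from any start.*

*Proof.* Setting variables to $\pm1$ preserves $\mathrm{LY}(r)$. So under any conditioning, the free coordinates have covariance matrix at most $KI$ and variances at least $c$.

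With $m$ free coordinates, reveal a uniformly random one. The expected variance of $G$ drops by
$$\frac1m\sum_i\frac{\operatorname{Cov}(G,z_i)^2}{\operatorname{Var}z_i}\le\frac{K}{cm}\operatorname{Var}G .$$
Continue while $m>2K/c$. At least a fraction $n^{-C}$ of the variance survives in expectation. On the remaining $O_r(1)$ coordinates, all probabilities are bounded below, so the variance is at most $C\sum_i\mathbb E(\partial_iG)^2$. The mixing bound follows because all configurations have probability at least $e^{-Cn}$. ∎

Define the *Wick polynomial* $\mathsf w_S(z)$ as the coefficient of $t^S$ in $e^{t\cdot z-\Lambda(t)}$. It equals $z^S$ plus monomials on proper subsets of $S$. It has mean zero for $S\neq\emptyset$, and $\partial_i\mathsf w_S=\mathsf w_{S\setminus i}$ for $i\in S$. Therefore every function has the expansion
$$G=\sum_S\mathbb E_p[\partial_SG]\ \mathsf w_S.\tag{2}$$
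If $t$ is supported on $S$ and $\|t\|_\infty\le t_0$, then $|\Lambda(t)|\le Kt_0|S|$. Cauchy's estimate gives
$$\|\hat{\mathsf w}_S\|_1\le C^{|S|}.\tag{3}$$

Iterating a Poincaré inequality loses at least a factor $\sqrt{k!}$ at degree $k$, which is superpolynomial for $k=\Theta(\log n)$. The next lemma avoids this loss.

**Lemma 5.** *For even $M$ and real coefficients $a_S$,*
$$\Big\|\sum_{|S|=k}a_S\mathsf w_S\Big\|_M\le(CM)^k\|a\|_2 .$$

*Proof.* Call the sum $G$. Put $\sigma=t_0/M$ and $A(s)=\sum a_Ss^S$. Let $s_1,\dots,s_M$ be independent and uniform on the torus $\mathbb T^n$. Extracting coefficients from the generating function gives
$$\sigma^{kM}\,\mathbb E_pG^M=\mathbb E_s\Big[e^{\Lambda(\sigma\sum_cs_c)-\sum_c\Lambda(\sigma s_c)}\prod_{c=1}^M\overline{A(s_c)}\Big].\tag{4}$$
We telescope the exponent with the identity
$$\Lambda(x+y)-\Lambda(x)-\Lambda(y)=\int_0^1\!\!\int_0^1x^T\nabla^2\Lambda(\alpha x+\alpha'y)\,y\ d\alpha\,d\alpha'.$$
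The exponent becomes $\sum_{c<d}s_c^TB_d(s)s_d$. Each matrix $B_d$ is holomorphic on the unit polydisc, with $\|B_d\|_{\rm op}\le K\sigma^2$.

Expand the exponential. Its terms are $\prod_{c<d}(s_c^TB_ds_d)^{j_{cd}}/j_{cd}!$, one for each loopless multigraph $(j_{cd})$ on $[M]$. Fix such a multigraph, and let $e_c$ be the degree of vertex $c$.

Let $L_j$ be the backward shift. It divides a monomial by its $j$th variable if that variable occurs, and sends it to zero otherwise. It is the adjoint of multiplication by that variable on holomorphic functions in $L^2(\mathbb T^n)$. The entries of the $B_d$ are holomorphic, so in (4) we may move every explicit coordinate of $s_c$ onto $A(s_c)$ as a backward shift. Vertex $c$ then carries the tensor
$$T_c(s_c)=\big(L_{i_1}\cdots L_{i_{e_c}}A(s_c)\big)_{i_1,\dots,i_{e_c}}.$$
Each monomial of $A$ has $k$ variables, so $\mathbb E\|T_c\|_{\rm HS}^2\le k^{e_c}\|a\|_2^2$.

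For fixed $s$, the new integrand is the contraction of the tensors $\overline{T_c}$ along the multigraph, with one matrix $B_d$ on each edge. There are no loops, so repeated use of Cauchy–Schwarz bounds it by $(K\sigma^2)^{\sum j_{cd}}\prod_c\|T_c\|_{\rm HS}$. Take the expectation and sum over multigraphs. The right side of (4) is at most
$$\|a\|_2^M\prod_{c<d}\sum_{j\ge0}\frac{(K\sigma^2k)^j}{j!}\le\|a\|_2^M\,e^{Kt_0^2k/2}.$$
Dividing by $\sigma^{kM}$ and taking the $M$th root proves the lemma. ∎

## C. Sparse structure of ferromagnetic networks

Let $\zeta_j$ denote the variables of an amplitude polynomial, and put $y_j=(1-\zeta_j)/(1+\zeta_j)$. Call a function *series-parallel* if it is built from positive constants and the $y_j$ by positive linear combinations and reciprocals. Such a function is holomorphic and positive at $\zeta=0$.

**Lemma 6.** *For a state in $\mathcal F(r)$, the Taylor series of $U_v$ and $1/U_v$ at $0$ are coefficientwise limits of those of series-parallel functions.*

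*Proof.* We use Fisher's reduction to matchings [21] and the Heilmann–Lieb recursion [22]. First consider a finite network. Then $f\propto\prod_j(1+\zeta_j)\,Q(y)$, where $Q(y)=\sum_x\psi(x)\prod_j(1+y_jx_j)$. Writing $Q=Q_0+y_vQ_1$ gives $U_v=Q_0/Q_1$.

Add a spin $0$ with $J_{0a}=h_a$ and $y_0=1$. The high-temperature expansion gives
$$Q(y)\propto\sum_{F:\ \mathrm{odd}(F)\subseteq[n]\cup\{0\}}\ \prod_{e\in F}\tanh J_e\prod_{a\in\mathrm{odd}(F)}y_a,\tag{5}$$
where $F$ ranges over edge sets and $\mathrm{odd}(F)$ is the set of vertices of odd degree.

A *parity gadget* is a weighted graph with designated vertices, called legs. After a set of legs is deleted, its perfect matchings must have total weight $1$ if the set is even, and $0$ otherwise. For three legs, take $K_4$ with weight $1/3$ between legs and weight $1$ on the other edges. Joining two gadgets by a unit edge between two legs gives a gadget on the remaining legs. Undesignating a leg gives a gadget with one leg fewer.

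Replace each spin by a gadget with one leg per incident edge. Give each spin in $[n]\cup\{0\}$ one further leg, its *terminal*. For each edge $e$, join its two legs by an edge of weight $\tanh J_e$. Call the resulting graph $\Gamma$. For a subgraph $H$, let
$$Z(H)=\sum_{\text{matchings }\mathfrak m\text{ of }H}\ \prod_{e\in\mathfrak m}w_e\prod_{a\text{ unmatched}}y_a,$$
with $y_a=\eta>0$ at vertices that are not terminals. As $\eta\to0$, $Z(\Gamma)$ tends to the sum in (5).

For a vertex $a$ of $H$,
$$\frac{Z(H)}{Z(H-a)}=y_a+\sum_{b\sim a}w_{ab}\frac{Z(H-a-b)}{Z(H-a)}.$$
By induction on the number of vertices, these ratios are series-parallel. The analogue of $Q_0/Q_1$ for $Z(\Gamma)$ is this ratio at the terminal $v$, with the term $y_v$ omitted. So it is series-parallel, as is its reciprocal.

Finally, let $\eta\to0$ along a sequence of networks converging to the given state. The Taylor coefficients converge, because the limiting $f$ is nonzero when $\zeta_v=\pm1$ and all other variables vanish. ∎

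The next formula is analogous to the resolvent formulas for layered composite materials [23].

**Lemma 7.** *Let $U$ be series-parallel and $\Phi=(U(0)-U)/(U(0)+U)$. There are a finite probability space, a martingale transform $\mathsf T$ on it, and a random variable $\mathsf D$ with values in $\{0,\pm\zeta_1,\pm\zeta_2,\dots\}$, such that, as power series,*
$$\Phi=\mathbb E\big[\mathsf D(I+\mathsf T\mathsf D)^{-1}1\big].$$

*Proof.* We use induction on the expression for $U$. For a constant or for $y_j$, take a one-point space, $\mathsf T=0$, and $\mathsf D=0$ or $\mathsf D=\zeta_j$ respectively. Positive scaling does not change $\Phi$. Taking the reciprocal replaces $\Phi$ by $-\Phi$, and we replace $(\mathsf D,\mathsf T)$ by $(-\mathsf D,-\mathsf T)$.

Now let $U=\sum_jU^j$ and $\pi_j=U^j(0)/U(0)$. Then
$$\frac1{1+\Phi}=\sum_j\frac{\pi_j}{1+\Phi_j}.\tag{6}$$
Take the disjoint union of the spaces, with weights $\pi_j$. The new filtration first reveals $j$ and then follows the $j$th filtration. Put $\mathsf D=\bigoplus_j\mathsf D_j$ and
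$$\mathsf T=\big(\mathbb E[\,\cdot\mid j]-\mathbb E\big)+\bigoplus_j\mathsf T_j.$$

Let $a=(I+\mathsf T\mathsf D)^{-1}1$, $a_j=(I+\mathsf T_j\mathsf D_j)^{-1}1$ and $\tilde\Phi=\mathbb E[\mathsf Da]$. The output of a martingale transform has mean zero, so $a$ and all $a_j$ have mean $1$. On block $j$,
$$(I+\mathsf T_j\mathsf D_j)a=c_j,\qquad c_j=1+\tilde\Phi-\mathbb E[\mathsf Da\mid j].$$
Thus $a=c_ja_j$ on that block, and $\mathbb E[\mathsf Da\mid j]=c_j\Phi_j$. It follows that $c_j=(1+\tilde\Phi)/(1+\Phi_j)$. Since $\sum_j\pi_jc_j=\mathbb Ea=1$, comparison with (6) gives $\tilde\Phi=\Phi$. ∎

**Lemma 8.** *Let $|\psi\rangle\in\mathcal F(r)$, and let $G$ be $U_v$, $1/U_v$ or $\omega_i$. Then $G=\sum_{k\ge0}G_k$, where $G_k$ is a real polynomial of degree at most $k$ in the variables of $G$, and*
$$\|G_k\|_\infty\le\beta^2(k+1)r^{-k},\qquad\|G_k\|_\times\le\beta^2(k+1)8^k .$$

*Proof.* In Lemma 7, the homogeneous part of degree $k\ge1$ of $\Phi$ is $\Phi_k=\pm\mathbb E[\mathsf D(\mathsf T\mathsf D)^{k-1}1]$. Substitute $\pm1$ or a coordinate of $z$ for each $\zeta_j$.

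Give random functions $H$ on the cube the norm $(\mathbb E\,N_{3/2}(H)^{3/2})^{2/3}$. By (1), multiplication by $\mathsf D$ has norm at most $2$. The operator $\mathsf T$ commutes with every $\partial_S$. Applying Burkholder's inequality for each $S$ and $z$ shows that $\mathsf T$ also has norm at most $2$. Hence $\|\Phi_k\|_\times\le4^k$.

We have $U=U(0)\big(1+2\sum_{j\ge1}(-\Phi)^j\big)$, and $k$ has $2^{k-1}$ compositions. So the homogeneous parts of $U$ satisfy $\|U_k\|_\times\le U(0)8^k$.

By Lemma 6, this bound passes to the amplitude ratios of any state in $\mathcal F(r)$, and to their reciprocals, with $U(0)\le\beta$. Cauchy's estimate and Lemma 2(i) give $\|U_k\|_\infty\le\beta r^{-k}$. For $\omega_i$, multiply two such series, using Lemma 2(ii). ∎

*Proof of Theorem 1.* Choose $D=O_r(\log(1/\delta))$ so that $G'=\sum_{k\le D}G_k$ is uniformly within $\delta/2$ of $G=\omega_i$. Let $a_S=\mathbb E_p\partial_SG'$. By Jensen's inequality and Lemma 8,
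$$\|a\|_{3/2}\le N_{3/2}(G')\le C^D.\tag{7}$$
Put $P=\sum_{|a_S|\ge\tau}a_S\mathsf w_S$. The omitted coefficients have squared $\ell_2$ norm at most $\tau^{1/2}C^D$. Applying (2) and Lemma 5 at each degree gives $\|G'-P\|_2\le C^D\tau^{1/4}$. This is at most $\delta/2$ for some $\tau=\delta^{O_r(1)}$. By (7), at most $C^D\tau^{-3/2}$ sets are kept. Each contributes at most $2^D$ monomials, and (3) bounds their coefficients. ∎

## D. Quantum state learning

**Lemma 9.** *Let $|\psi\rangle\in\mathrm{LY}(r)$, and let $G$ be $\omega_v$ or $U_v$. Let $\mathcal C$ be a known family of sets of variables of $G$. Suppose that some $P^*$ supported on $\mathcal C$ has $\|\hat P^*\|_1\le W$ and $\|P^*-G\|_2\le\delta$, where $W\ge1$. Then, with failure probability $1/\mathrm{poly}(n)$, we can find $P$ with $\mathrm{poly}(nW/\delta)$ monomials and $\|P-G\|_2\le C\delta$. This takes $\mathrm{poly}(W/\delta)\log(n|\mathcal C|)$ copies and time $\mathrm{poly}(n,|\mathcal C|,W/\delta)$.*

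*Proof.* Let $1_\pm$ indicate $z_v=\pm1$. The objective
$$\mathbb E_p[1_-|P|^2]-2\operatorname{Re}\mathbb E_p[1_-G\bar P]$$
equals $\mathbb E_p[1_-|P-G|^2]$ up to an additive constant. Its coefficients are Pauli expectations, because
$$\mathbb E_p[1_-\omega_vz^S]=\mathbb E_p[1_+z^S],\qquad\mathbb E_p[1_-U_vz^S]=\tfrac12\langle\psi|(Z_v+iY_v)X_S|\psi\rangle.\tag{8}$$
Estimate them within $\eta=\delta^2/W^2$. Replace the estimated quadratic form by a positive semidefinite one within $\eta$ entrywise, which exists because the true form qualifies. The resulting convex objective is accurate to $O(\delta^2)$ on $\{\|\hat P\|_1\le W\}$. Minimize it, remove the weight $1_-$ using Lemma 2(i), and sparsify. ∎

### 1. Ferromagnetic states

*Proof of Theorem 2.* Set $\delta=c\epsilon/\sqrt n$, and take the degree $D$ and the norm $W$ from Theorem 1. Apply Lemma 9 to each $\omega_i$, with $\mathcal C$ the family of all subsets of $[i-1]$ of size at most $D$. By (8), only $X$ measurements are needed.

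Clip the resulting polynomials to $[\beta^{-2},\beta^2]$, and use them as the conditional odds of a distribution $\tilde p$. The chain rule gives
$$\sum_z\big(\sqrt{p(z)}-\sqrt{\tilde p(z)}\big)^2\le\mathrm{KL}(p\,\|\,\tilde p)\le Cn\delta^2\le\epsilon^2/4.\tag{9}$$
The real polynomial $f$ is zero-free on $[-1,1]^n$ and positive at $0$. So the $X$-basis amplitudes of $|\psi\rangle$ are $\sqrt{p(z)}$.

The state $\sum_z\sqrt{\tilde p(z)}|z\rangle$ is prepared by $n$ rotations whose angles are computed from the sparse polynomials [24]. Implement these to total error $\epsilon/2$, and apply Hadamard gates.

Depolarizing noise multiplies $\langle X_S\rangle$ by $\prod_{i\in S}(1-\lambda_i)$. Only sets with $|S|\le2D+1$ occur. Dividing out this factor multiplies the number of copies by $(1-\lambda)^{-O(D)}$. ∎

### 2. Lee–Yang states

*Proof of Theorem 4(i).* Take $\delta=\epsilon n^{-C}$ and $D=C\log(n/\delta)$, with large constants. By Lemma 2 and Cauchy's estimate, $\omega_v$ and $U_v$ are uniformly within $\delta$ of polynomials of degree $D$. By Parseval's identity, these have $\ell_1$ norm $n^{O(D)}$. Lemma 9 yields a distribution $\tilde p$ satisfying (9), and polynomials $P_v$ with $\|P_v-U_v\|_2\le C\delta$. By (8), we use the all-$X$ basis and the $2n$ bases with a single $Y$ or $Z$.

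Let $\theta=\operatorname{Im}\log f$, with a holomorphic branch. Changing one variable at a time shows that $|\log f(z)-\log f(0)|\le Cn$ at radius $\sqrt r$. So $\theta$ also has a uniform $\delta$-approximation of degree $D$ and $\ell_1$ norm $n^{O(D)}$.

We have $\partial_v\theta=\frac12\arg U_v$. Since $U_v$ stays in a compact subset of the right half-plane, $\vartheta_v=\frac12\arg P_v$ satisfies $\|\vartheta_v-\partial_v\theta\|_2\le C\delta$. Minimize the empirical version of $\sum_v\|\partial_v\tilde\theta-\vartheta_v\|_2^2$ over real polynomials $\tilde\theta$ with the above degree and norm bounds. With $n^{O(D)}$ samples this gives $\sum_v\|\partial_v(\tilde\theta-\theta)\|_2^2\le Cn\delta^2$.

By Lemma 4, $\operatorname{Var}_p(\tilde\theta-\theta)\le\epsilon^2/16$. Hence the state with $X$-basis amplitudes $\sqrt{\tilde p}\,e^{i\tilde\theta}$ is within $\epsilon$ of $|\psi\rangle$, up to a global phase. ∎

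*Proof of Theorem 4(ii).* Let $n$ be large, and put $m=\lfloor n^{1/5}\rfloor$, $k=\lfloor\log_rm\rfloor$ and $N=\binom mk=n^{\Omega_r(\log n)}$. For signs $s\in\{\pm1\}^N$, let
$$g_s(z)=N^{-1/2}\sum_{S\subseteq[m],\,|S|=k}s_Sz^S.$$
At a fixed point of $\mathbb T^m$, random signs give $|g_s|>m/2$ with probability at most $4e^{-m^2/16}$. A net of mesh $1/(kN)$ has $e^{O_r(m\log^2m)}$ points. So for at least half of all $s$, we have $|g_s|\le m$ on the torus, and hence on the unit polydisc.

Let $\gamma=1/(2m^2)$. For these $s$, we have $|\gamma g_s|\le\gamma mr^k\le1/2$ at radius $r$. Let $|\psi_s\rangle$ consist of $m^4$ blocks, each with amplitude polynomial proportional to $1+\gamma g_s$, with all remaining qubits in $|0\rangle$. Then $|\psi_s\rangle\in\mathrm{LY}(r)$.

Greedy selection gives $e^{N/8}/2$ of these sign vectors with pairwise inner products at most $N/2$. For any two of them,
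$$|\langle\psi_s|\psi_{s'}\rangle|\le\Big(\frac{1+\gamma^2/2}{1+\gamma^2}\Big)^{m^4}\le e^{-1/16},$$
so their trace distance exceeds $1/3$. A learner with error $1/6$ identifies $s$. By the Holevo and Fano inequalities, it needs $\Omega(N/n)$ copies. ∎

## E. Structure learning in polynomial time

Fix $M=120$. Let $b$ be a large absolute constant, and let $|\psi\rangle\in\mathcal F(r)$ with $r=r_0=b^4$. The algorithm runs in stages $D=1,2,\dots$, and at stage $D$ we write
$$\delta=b^{-D},\qquad W=\delta^{-14}.$$
We use the constants of Section B for radius $6$. So every $C$ below is absolute and independent of $b$. We choose $b$ so that each factor $C^D$ below is at most $\delta^{-1/10}$.

On the cube we have $2^{-1/2}\le U_v\le2^{1/2}$. Thus flipping one coordinate changes $p$ by a factor of at most $2$, and each conditional probability of one coordinate is at least $1/3$.

### 1. The sets to be found

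Call $S$ *heavy* for $G$ if $|S|\le D$ and $\|\partial_SG\|_1\ge\delta^{14}$.

**Lemma 10.** *Let $G$ be $U_v$, $1/U_v$ or $\omega_i$. Then $N_2(G)\le4$. Moreover, there is a polynomial $P^*$ with $\|\hat P^*\|_1\le W/2$ and $\|P^*-G\|_M\le\delta^3$, supported on a downward-closed family of sets that are all heavy for $G$.*

*Proof.* Let $H$ be real and multilinear of degree $k$, and let $s$ be uniform on $\{\pm1\}^n$. Then $\sum_S(\partial_SH(z))^2=\mathbb E_sH(z+s)^2$. The polynomial $\lambda\mapsto H(\lambda(z+s)/2)$ is bounded by $\|H\|_\infty$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, it is at most $4^k\|H\|_\infty$ in modulus at $\lambda=2$. Lemma 8 therefore gives
$$N_2(G_k)\le2(8/r)^k,\tag{10}$$
and $N_2(G)\le4$.

Let $a_S=\mathbb E_p\partial_SG$ and $\tau=\delta^{13}$. Let $P^*=\sum a_S\mathsf w_S$, summed over the sets with $|S|\le D$ and $|a_S|\ge\tau$.

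By (10), the coefficients of size $k$ have $\ell_2$ norm at most $4(8/r)^k$. By Lemma 5, all terms of (2) with $|S|>D$ contribute at most $(C/r)^D=C^D\delta^4$ in $L^M$.

For the other omitted terms, write $a=a'+a''$, corresponding to $\sum_{k\le D}G_k$ and $\sum_{k>D}G_k$. The bound (7) for $a'$ and the bound (10) for $a''$ give
$$\sum_S\min(|a_S|,\tau)^2\le2\tau^{1/2}\|a'\|_{3/2}^{3/2}+2\|a''\|_2^2\le C^D\delta^{13/2}.$$
By Lemma 5, these terms contribute at most $C^D\delta^{13/4}$. The total error is at most $\delta^3$.

The kept coefficients have $\ell_1$ norm at most $16/\tau$, so (3) gives $\|\hat P^*\|_1\le W/2$. Finally, $\|\partial_iH\|_1\le\frac32\|H\|_1$ for every $H$. So every subset $B$ of a kept set has $\|\partial_BG\|_1\ge(2/3)^D\tau\ge\delta^{14}$. ∎

We maintain the following invariant at the start of stage $D$.

**Invariant.** For each $v$ we know a real polynomial $P_v$, not involving $z_v$, with degree at most $D$, with $\mathrm{poly}(n/\delta)$ monomials, and with
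$$\|\hat P_v\|_1\le W,\qquad\|P_v-U_v\|_M\le\delta.$$

It holds for $D=1$ with $P_v=1$, since $|U_v-1|\le2/(r-1)$. Put $\varepsilon_i=P_i/U_i-1$. By (1) and Lemma 10,
$$\|\varepsilon_i\|_M\le2\delta,\qquad N_2(\varepsilon_i)\le1+4\cdot2^DW\le\delta^{-15}.\tag{11}$$

### 2. A test for heavy sets

Fix $v$ and a set $S\not\ni v$ with $|S|\le D$. List $A=S\cup\{v\}$ as $i_1,\dots,i_k$, with $i_k=v$. Measure all qubits outside $A$ in the $X$ basis, with outcome $w$. The remaining state has $X$-basis amplitudes $\phi_w(y)=\sqrt{p(y\mid w)}\ge3^{-k/2}$, for $y\in\{\pm1\}^A$.

Let $y^{(j)}$ be $y$ with the coordinates $i_j,\dots,i_k$ set to $+1$, and let $\mathbf 1$ be the all-plus string. Define
$$\Pi_w(y)=\prod_{j:\,y_{i_j}=-1}P_{i_j}(y^{(j)},w),\qquad u_w(y)=\Pi_w(y)\frac{\phi_w(y)}{\phi_w(\mathbf 1)}.$$
With $U$ in place of $P$, the first product telescopes to $\phi_w(\mathbf 1)/\phi_w(y)$. Hence
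$$u_w=\prod_{j=1}^k(1+e_j),\qquad e_j(y)=1[y_{i_j}=-1]\ \varepsilon_{i_j}(y^{(j)},w).\tag{12}$$

Let $\mathcal O$ be the event that $|P_i(y,w)|\le2$ for all $i\in A$ and all $y$. The learner can check this event. For $B\subseteq A$, define $\alpha(B)\ge0$ by
$$\alpha(B)^2=\mathbb E_w\big[1_{\mathcal O}\,\phi_w(\mathbf 1)^2\,\hat u_w(B)^2\big]=\mathbb E_w\big[1_{\mathcal O}\,\langle\xi_w|\phi_w\rangle^2\big],\qquad\xi_w(y)=2^{-k}y^B\,\Pi_w(y).$$
The vector $\xi_w$ is known. Measure a uniformly random Pauli string $Q$ on $A$, with outcome $o=\pm1$. Then $2^ko\,1_{\mathcal O}\langle\xi_w|Q|\xi_w\rangle$ is an unbiased estimator of $\alpha(B)^2$, and it is bounded by $C^D$.

**The test.** Estimate every $\alpha(B)$ within $\delta^{29}$. *Mark* $B$ if its estimate is at least $2\delta^{29}$. The set $S$ *passes* if it is contained in the union of one monomial of $P_v$ and at most $45$ marked sets.

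The test takes time $\mathrm{poly}(n/\delta)$. From now on we assume that all estimates are accurate.

For the analysis, let $\mathcal G\subseteq\mathcal O$ be the event that $|\varepsilon_i(y,w)|\le\sqrt\delta$ for all $i\in A$ and all $y$. By (11) and Markov's inequality,
$$\Pr(\mathcal G^c)\le3^k\sum_{i\in A}\Pr\nolimits_p\big(|\varepsilon_i|>\sqrt\delta\big)\le C^D\delta^{60}.\tag{13}$$
On $\mathcal G$, equation (12) gives $|u_w-1|\le\delta^{1/3}$.

**Lemma 11.** *Every set that is heavy for $U_v$ passes.*

*Proof.* Let $u_\pm$ be the restrictions of $u_w$ to $y_v=\pm1$. By (12), $u_-=u_+(1+\varepsilon_v)$. Therefore, on $\mathcal G$,
$$U_v=P_v\frac{u_+}{u_-}=P_v\,u_+\sum_{j=0}^{44}(1-u_-)^j+O(\delta^{15}).\tag{14}$$
The derivative $\partial_SU_v(w)$ is the coefficient of $y^S$ in $U_v(\cdot,w)$. Expand the main term of (14). Each monomial $T$ of $P_v$ contributes at most $C^D$ terms to this coefficient. Each term has the form
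$$O(1)\cdot\hat P_v(T)\prod_{l}\hat u_w(B_l),$$
with at most $45$ factors and with $S\subseteq T\cup\bigcup_lB_l$.

Suppose that $S$ does not pass. Then every term has an unmarked $B_l$, for which $\mathbb E[1_{\mathcal G}|\hat u_w(B_l)|]\le3^{k/2}\alpha(B_l)\le C^D\delta^{29}$. The other factors $\hat u_w$ are at most $2$ in modulus on $\mathcal G$. Together with (13), this gives
$$\|\partial_SU_v\|_1\le C^D\big(\delta^{60}+\delta^{15}+W\delta^{29}\big)<\delta^{14}.$$
So $S$ is not heavy. ∎

**Lemma 12.** *All sets that can pass belong to a fixed family of size $\mathrm{poly}(n/\delta)$.*

*Proof.* Let $\mathcal K$ consist of the sets $\{i\}\cup B'$ with $|B'|\le D$ and $\|\partial_{B'}\varepsilon_i\|_2\ge\delta^{31}$. By (11), $|\mathcal K|\le n\delta^{-92}$. This family does not depend on the tested set.

Let $B$ be marked, so that $\alpha(B)\ge\delta^{29}$. By (13), the event $\mathcal O\setminus\mathcal G$ contributes at most $C^D\delta^{60}$ to $\alpha(B)^2$. Thus $\|1_{\mathcal G}\hat u_w(B)\|_2\ge\delta^{29}/2$.

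Expand the product (12). On $\mathcal G$, the terms with at least $60$ factors $e_j$ sum to at most $2^k\delta^{30}$ in modulus. The rest of $\hat u_w(B)$ is a sum of at most $C^D$ products $\prod_l\hat e_{j_l}(B_l)$. Each has fewer than $60$ factors and satisfies $B\subseteq\bigcup_lB_l$.

One of these products has $L^2$ norm at least $\delta^{30}$ on $\mathcal G$. Its factors are at most $1$ in modulus there, so each factor has $L^2$ norm at least $\delta^{30}$. With $i=i_{j_l}$,
$$\delta^{60}\le\mathbb E_w\,\hat e_{j_l}(B_l)^2\le\mathbb E_w\max_y\big(\partial_{B_l\setminus i}\,\varepsilon_i(y,w)\big)^2\le3^k\|\partial_{B_l\setminus i}\,\varepsilon_i\|_2^2.$$
Hence $B_l\cup\{i\}\in\mathcal K$.

A passing set is therefore contained in the union of one monomial of $P_v$ and at most $45\cdot60$ members of $\mathcal K$. There are $\mathrm{poly}(n/\delta)$ such unions, and each has at most $C^D$ subsets. ∎

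The search starts from the empty set. It repeatedly tests all one-element extensions of the retained sets, up to size $D$, and retains those that pass. Call the resulting family $\mathcal C$. By Lemma 12, the search takes time $\mathrm{poly}(n/\delta)$. By Lemmas 10 and 11, $\mathcal C$ contains the support of the approximation $P^*$ to $U_v$.

### 3. Improving the estimate

The invariant requires an $L^M$ bound, which least squares does not provide. We use a convex program with higher-order constraints.

**Lemma 13.** *Given $\mathcal C$, the invariant for stage $D+1$ can be established in time $\mathrm{poly}(n/\delta)$.*

*Proof.* Let $\mu$ be the distribution of the other coordinates given $z_v=-1$. Its density with respect to their marginal under $p$ lies in $[1/2,2]$. Let $\mathcal X$ be the set of products of $M-1$ monomials from $\mathcal C$, and put $\eta=\delta^{3M}/(2W)^M$.

Using (8), obtain estimates $m_\chi$ of $\mathbb E_\mu[U_v\chi]$ within $\eta/4$, for all $\chi\in\mathcal X$. Also draw polynomially many samples $z^t$ from $\mu$, and write $\operatorname{avg}$ for the average over $t$. Find a polynomial $P$ supported on $\mathcal C$, and real numbers $d_t$, such that
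$$\|\hat P\|_1\le W,\qquad\operatorname{avg}d_t^M\le(3\delta^3)^M,\qquad\big|\operatorname{avg}\,(P(z^t)+d_t)\chi(z^t)-m_\chi\big|\le\eta\quad(\chi\in\mathcal X).$$
This convex program has polynomial size. With high probability it is strictly feasible, with $P^*$ and $d_t^*=(U_v-P^*)(z^t)$, and $\operatorname{avg}(d_t^*)^M\le(2\delta^3)^M$.

For any solution, put $\Delta=P-P^*$ and $x=(\operatorname{avg}\Delta^M)^{1/M}$. The polynomial $\Delta^{M-1}$ is a combination of members of $\mathcal X$, with $\ell_1$ norm at most $(2W)^{M-1}$. Subtracting the constraints for the two solutions gives
$$\big|\operatorname{avg}\,(\Delta+d-d^*)\Delta^{M-1}\big|\le\delta^{3M}.$$
By Hölder's inequality, $x^M\le5\delta^3x^{M-1}+\delta^{3M}$, so $x\le6\delta^3$.

With high probability, the empirical mean of every product of $M$ monomials from $\mathcal C$ is accurate to $\eta$. Then $\mathbb E_\mu\Delta^M\le x^M+\delta^{3M}\le(7\delta^3)^M$, and so $\|P-U_v\|_M\le15\delta^3$.

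Sparsify $P$ with uniform error $\delta^3$. The final error is at most $16\delta^3\le\delta/b$. The number of monomials is a fixed polynomial in $n/\delta$ that does not depend on $|\mathcal C|$. The exponents therefore do not grow from stage to stage. ∎

### 4. Recovering the state

*Proof of Theorem 3.* After $O(\log(1/\eta'))$ stages, we know polynomials $P_v$ with $\|P_v-U_v\|_1\le\eta'$. This takes time $\mathrm{poly}(n/\eta')$. We choose $\eta'$ at the end.

Now let $D$ be the least integer with $\delta=b^{-D}\le c\epsilon/\sqrt n$. For each $i$, it suffices to find a family of polynomial size that contains the support given by Lemma 10 for $\omega_i$. Lemma 9 and the proof of Theorem 2 then produce the circuit in polynomial time.

Run the same tree search, now retaining $S$ when an estimate of $\|\partial_S\omega_i\|_1$, accurate to $\delta^{14}/4$, is at least $\delta^{14}/2$. This finds the required downward-closed family. Since $N_2(\omega_i)\le4$, it retains at most $256\,\delta^{-28}$ sets.

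To form an estimate, draw $z\sim p$ by measurement. Evaluate $\omega_i$ within $O(\delta^{15})$ at the $2^{|S|}$ points obtained by flipping subsets of $S$. Then average the resulting values of $|\partial_S\omega_i(z)|$ over polynomially many draws.

Suppose first that the functions $U_v$ are known. To evaluate $\omega_i$ at a point, start independent runs of Glauber dynamics from that point, updating only the coordinates $j\ge i$. Record the frequency of $z_i=+1$. By Lemma 4, the whole search then needs at most $T=\mathrm{poly}(n/\epsilon)$ updates, and we stop it if it exceeds this budget.

In this ideal procedure, the law of each starting point is at most $2^Dp$ pointwise. Updates preserve $p$, so the same holds at every step. The update probability $U_v^2/(1+U_v^2)$ is $1$-Lipschitz in $U_v$. Run the procedure with $P_v$ in place of $U_v$, and couple the two executions. They differ with probability at most $T2^D\eta'$. The choice $\eta'=10^{-3}/(T2^D)=(\epsilon/n)^{O(1)}$ completes the proof. ∎
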